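# Exact Updates of the OSCAR and SLOPE Proximal Steps in Subpolynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularizers that group features, such as OSCAR and SLOPE, weight each coefficient by its rank. Their proximal step can be computed in $O(d\log d)$ time for $d$ features. On sparse data, however, a stochastic solver changes only a few coordinates between consecutive steps. In this paper, we ask how fast the step can be updated after one coordinate changes. The answer depends on the curvature of the weight sequence. If the weights consist of $p$ convex or concave pieces, the exact step can be maintained in $p\cdot2^{O(\sqrt{\log d})}$ worst-case time per change. The standard SLOPE weights have $p=1$. Improving the factor $p$ to $p^{1-\epsilon}$ would give a truly subquadratic algorithm for $(\min,+)$-convolution. For OSCAR, the update time falls to $O(\log^2d)$, and proximal stochastic gradient descent runs exactly in $O(\log d)$ amortized time per nonzero. Under the online matrix-vector conjecture, this last result cannot be extended to all convex weights.**

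***Index Terms*—Dynamic data structures, feature grouping, lazy updates, proximal step, sorted $\ell_1$-norm.**

## I. Introduction

High-dimensional data are frequently very sparse. The news20 text collection, for instance, has over a million features, and an average document uses fewer than 500 of them [1]. Stochastic solvers for the lasso exploit this. They postpone the shrinkage of a coefficient until its feature is next seen, so an iteration takes time proportional to the number of nonzeros in the sample [2], [3].

The lasso does not group correlated features. OSCAR [4] does, through a pairwise $\ell_\infty$-penalty. Zhong and Kwok [5] made it scalable by solving its proximal step with one sort and one pass of group merging. The same procedure works for every sorted $\ell_1$-norm, including SLOPE [6], [7]. Zhong and Kwok also pointed out that it can serve other proximal methods. In a stochastic method, though, it takes $\Omega(d)$ time per iteration, however sparse the sample is.

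Must the groups be merged from scratch when only one input coordinate has changed? The obstacle is that weights are assigned by rank. When a coordinate moves, every coordinate that it passes receives a new weight, and almost all the groups may change.

In this paper, we show that the step can nevertheless be updated exactly and quickly. The running time of the static algorithm does not depend on the shape of the weights, but the cost of an update does (Table I). Our main result covers all convex and all concave weight sequences, and degrades linearly with the number of switches between the two. We give faster structures for the affine weights of OSCAR, and reductions that explain the differences between these cases. To our knowledge, no exact update sublinear in $d$ was previously known for OSCAR or for the standard SLOPE weights.

**TABLE I.** Time per operation. Tracking and iterating are defined in Section II-B, and the hypotheses MinConv and OMv in Section V.

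| Weights | Tracking | Iterating |
|---|---|---|
| Any, by recomputation [5], [6] | $\tilde O(d)$ | $\tilde O(d)$ |
| OSCAR | $O(\log^2 d)$ | $\Theta(\log d)$ amortized |
| Convex | $2^{O(\sqrt{\log d})}$ | at least $d^{1/2-o(1)}$ under OMv |
| $p$ convex or concave pieces | $p\cdot2^{O(\sqrt{\log d})}$; at least $p^{1-o(1)}$ under MinConv | at least $d^{1/2-o(1)}$ under OMv |

Section II reviews the background. Section III presents the general structure, Section IV treats OSCAR, and Section V gives the lower bounds. Section VI concludes. Proofs are deferred to the Appendix.

## II. Related Work

### A. OSCAR and Sorted $\ell_1$-Norms

Given weights $w_1\ge\dots\ge w_d\ge0$, let $r_{\mathbf w}(\boldsymbol\beta)=\sum_iw_i|\beta|_{(i)}$, where $|\beta|_{(i)}$ is the $i$th largest magnitude in $\boldsymbol\beta$. The proximal step is
$$P_{\mathbf w}(\mathbf a)=\arg\min_{\boldsymbol\beta}\ \tfrac12\|\boldsymbol\beta-\mathbf a\|^2+r_{\mathbf w}(\boldsymbol\beta).$$
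The OSCAR regularizer $\lambda_1\|\boldsymbol\beta\|_1+\lambda_2\sum_{i<j}\max\{|\beta_i|,|\beta_j|\}$ has $w_i=\lambda_1+\lambda_2(d-i)$. SLOPE uses the Gaussian quantiles $w_i=\Phi^{-1}(1-i\delta/(2d))$ with $0<\delta<1$ [6]. Other choices are $\sqrt{\ln(2d/i)}$ [8] and $\sqrt i-\sqrt{i-1}$ [9]. All of these are convex in $i$.

Let $b_1\ge\dots\ge b_d$ be the magnitudes of $\mathbf a$, with ties ordered arbitrarily. Define
$$F(k)=\sum_{i=1}^k(b_i-w_i),\qquad k=0,\dots,d.$$
Let $z_i$ be the slope over $[i-1,i]$ of the upper convex hull of the points $(k,F(k))$. We use the following known description.

*Fact 1 ([5]–[7], [10]):* The coordinate of rank $i$ is mapped by $P_{\mathbf w}$ to its sign times $\max\{z_i,0\}$. Moreover, start with every rank as its own group. Merge two adjacent groups whenever the mean of $b_i-w_i$ on the left one is at most that on the right one. Whatever the order of the merges, $z_i$ is the mean on the final group containing $i$.

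Later work has refined the static computation, for example when there are few distinct weights [11]. The coordinate descent solver of [1] moves whole groups, and relies on full proximal steps to split them.

### B. Stochastic Methods and Lazy Updates

Consider a linear model and a sample with $s$ nonzeros. The gradient $\mathbf g$ of the loss on this sample has at most $s$ nonzeros. Three standard methods use the proximal step as follows.

1) Proximal stochastic gradient descent [3] sets $\boldsymbol\beta\leftarrow P_{\eta\mathbf w}(\boldsymbol\beta-\eta\mathbf g)$.
2) Regularized dual averaging [12] sets $\mathbf a\leftarrow\mathbf a-\mathbf g$. After $t$ steps, its iterate is a scalar multiple of $P_{t\mathbf w}(\mathbf a)$.
3) Proximal stochastic dual coordinate ascent [13], with an added ridge term $\frac\mu2\|\boldsymbol\beta\|^2$, adds a multiple of the sample to $\mathbf a$. Its iterate is $P_{\mathbf w}(\mathbf a)/\mu$.

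Each method reads only $s$ coordinates of its iterate per step. This leads to two problems.

*Definition 1:* In *tracking*, we store $\mathbf a$. The operation Set$(j,x)$ assigns $a_j\leftarrow x$, and Get$(j)$ returns the $j$th coordinate of $P_{\mathbf w}(\mathbf a)$.

*Definition 2:* In *iterating*, we store $\boldsymbol\beta$. The operation Set$(j,x)$ assigns $\beta_j\leftarrow x$, Read$(j)$ returns $\beta_j$, and Shrink$(\eta)$ assigns $\boldsymbol\beta\leftarrow P_{\eta\mathbf w}(\boldsymbol\beta)$ for a given $\eta\ge0$.

Lazy updates are well developed for the $\ell_1$-, $\ell_2$- and $\ell_\infty$-norms and the elastic net [2], [3], [14], [15]. The closest precedent is by Duchi *et al.* [16], who project onto the $\ell_1$-ball in $O(s\log d)$ time after a sparse change. There, a single threshold applies to all coordinates.

### C. Dynamic Convex Hulls

Overmars and van Leeuwen [17] maintain a planar hull in $O(\log^2d)$ time by storing a bridge at each node of a balanced tree. Gæde *et al.* [18] simplify the method and apply it to points indexed by rank. Such structures require the hull vertices of an untouched subtree to stay the same. This holds for OSCAR, and Theorem 2(1) is an adaptation of their method. It fails for curved weights.

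We borrow two other ideas. One is Megiddo's parametric search [19]. The other is to store the times at which adjacent groups will meet, as in clustering path algorithms [20] and kinetic data structures [21].

Our algorithms are deterministic. Arithmetic operations, comparisons and memory accesses have unit cost.

## III. Efficient Tracking for Curved Weights

*Definition 3:* The weights have *$p$ pieces* if $\{1,\dots,d\}$ can be partitioned into $p$ intervals, on each of which $\mathbf w$ is convex or concave.

A smallest such partition is found greedily. Even for $p=1$, the groups cannot be stored explicitly. Take a strictly convex $\mathbf w$ and let $a_j=w_j+1$ for $j<d$. If $a_d=0$, these coordinates form one group. If $a_d$ is very large, their outputs are the distinct numbers $1+w_j-w_{j+1}$. Thus one Set turns a single group into $d-1$ groups.

We instead store, for each block of consecutive magnitudes, a small record that remains valid when the block is shifted to other ranks.

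### A. Properties of Shifted Blocks

A *block* $v$ is a list of $m$ magnitudes, with partial sums $S_v(1),\dots,S_v(m)$. At *offset* $o$, it occupies ranks $o+1,\dots,o+m$. With $W(k)=\sum_{i=1}^kw_i$, its *profile* is
$$F_{v,o}(k)=S_v(k)-W(o+k),\qquad k=1,\dots,m.$$
At the true offset, this differs from $F(o+k)$ by a constant. We place a dummy entry $0$ at rank $0$, so that the whole list is a block at offset $-1$.

A *peak* at slope $z$ is a maximizer of $F_{v,o}(k)-zk$. For the whole list, the first and last peaks have ranks
$$\#\{i:z_i>z\}\quad\text{and}\quad\#\{i:z_i\ge z\}. \tag{1}$$

Let $v$ be divided into consecutive blocks, called its *children*. For a child $c$, let $H_c(z)$ be the maximum of $F_{v,o}(k)-zk$ over the positions in $c$. If $c$ is to the left of $c'$, then $H_c-H_{c'}$ is continuous and piecewise linear, with all slopes at least $1$. Its unique zero is the *bridge slope* $\sigma(c,c')$.

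*Definition 4:* A *witness* for $c$ at offset $o$ is a pair $(k,z)$ such that $k$ is a peak of $v$ at $z$, and all peaks at $z$ lie in $c$. A child that has a witness is *visible*.

We need three properties of witnesses.

*1) Witnesses Can Be Found From Bridges:*

*Proposition 1:* A child $c$ has a witness with slope $z$ if and only if
$$\max_{c'\text{ right of }c}\sigma(c,c')<z<\min_{c'\text{ left of }c}\sigma(c',c), \tag{2}$$
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

*2) Witnesses Narrow a Search to Two Children:*

*Proposition 2:* Fix an offset and one witness for each visible child. The witness slopes strictly decrease from left to right. Given $z$, consider the last visible child with witness slope at least $z$, and the first with witness slope below $z$, where these exist. Their union contains the first and last peaks of $v$ at $z$.

*3) One Witness Serves Every Offset:* This is the only place where curvature is used.

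*Proposition 3:* Suppose that $v$ lies within an interval $I$ of ranks at both offsets $o$ and $o'$. Suppose that either $\mathbf w$ is convex on $I$ and $o'\ge o$, or $\mathbf w$ is concave on $I$ and $o'\le o$. If $(k,z)$ is a witness for $c$ at $o$, then
$$(k,\ z+w_{o+k}-w_{o'+k}) \tag{3}$$
is a witness for $c$ at $o'$.

Hence each child is visible exactly on one side of a *threshold* offset. The witness at the threshold gives a witness at every other offset of visibility in $O(1)$ time. The hull inside the child may change many times as the offset varies, but these changes need not be recorded.

### B. Algorithm

Fix an integer $L\ge1$ and let $B=\max\{2,\lceil d^{1/L}\rceil\}$. For each piece $I$, store the magnitudes with ranks in $I$ at the leaves of a $(B,2B)$-tree [22]. Its height is at most $L+1$. Each node is a block, and keeps a *record* containing, for each child:

1) the number and the sum of the entries in the earlier children;
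2) its threshold among all offsets at which the node fits in $I$, together with a witness there, or a mark that it is never visible.

A record depends only on $I$ and the node's own subtree. In particular, it does not depend on the current offset.

A top node has the dummy and the $p$ trees as its children. It stores the same data for its single offset $-1$. A separate search tree provides the rank of each coordinate.

---
**Algorithm 1** Candidates$(v,o,z)$

1: If $v$ is a leaf, return it.
2: Using the thresholds and (3), find the at most two children in Proposition 2.
3: Call Candidates on each, with slope $z$ and with $o$ increased by the number of entries of $v$ before that child.
4: Return the resulting leaves in order, with their positions and profile values in $v$.

---

Algorithm 1 returns $O(2^L)$ leaves, which include the first and last peaks. The slope $z_i$ required by Get is not known in advance. However, (1) lets us compare it with any given number, and this is enough to run Algorithm 1 at $z_i$. Bridge slopes are found in the same way, and are used to rebuild records in Algorithm 2.

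---
**Algorithm 2** Set$(j,x)$

1: Find the old and new ranks of coordinate $j$.
2: In each piece that meets this range of ranks, delete the entry that leaves, and then insert the entry that arrives.
3: From the bottom up, rebuild the record of each tree node whose subtree changed. Find each threshold by binary search, using (2).
4: Rebuild the top node by one stack pass over its children.

---

*Theorem 1:* For weights with $p$ pieces, tracking can be solved exactly in $O(d)$ space, with worst-case times
$$O(4^L\log^3d)\ \text{ per Get},\qquad O(pL\,d^{2/L}4^L\log^4d)\ \text{ per Set},$$
after $O(d^{1+1/L}4^L\log^4d)$ preprocessing. In particular, $L=\lceil\sqrt{\log_2d}\,\rceil$ gives $2^{O(\sqrt{\log d})}$ per Get and $p\cdot2^{O(\sqrt{\log d})}$ per Set.

A large constant $L$ instead gives $O(\log^3d)$ per Get and $O(pd^\epsilon)$ per Set, for any fixed $\epsilon>0$.

## IV. Faster Updates for OSCAR

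### A. Tracking

For OSCAR, a change of offset adds an affine function to a profile, and so preserves its hull vertices. This gives a faster structure. It also frees the thresholds of Section III to range over $\lambda_2$, so that one structure can represent the solutions for all parameter values.

*Theorem 2:* For OSCAR, tracking can be solved exactly in $O(d)$ space, with the following worst-case times.

1) For fixed $\lambda_1,\lambda_2$, Set takes $O(\log^2d)$ and Get takes $O(\log d)$, after $O(d\log d)$ preprocessing.
2) If each Get supplies its own $\lambda_1,\lambda_2\ge0$, both operations take $2^{O(\sqrt{\log d})}$, after $d\cdot2^{O(\sqrt{\log d})}$ preprocessing.

### B. Iterating

Group the coordinates of $\boldsymbol\beta$ by magnitude. Let the groups have values $u_1>\dots>u_q\ge0$ and sizes $n_1,\dots,n_q$. The mean weights of groups $g$ and $g+1$ differ by $\lambda_2\rho_g$, where
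$$\rho_g=(n_g+n_{g+1})/2.$$
This rate is unaffected by changes to other groups. We therefore keep a global clock $\Lambda$, and represent each gap by a *deadline* $D_g$, defined by
$$u_g-u_{g+1}=\rho_g(D_g-\Lambda). \tag{4}$$
Among the values, only $u_q$ is stored. Advancing the clock then shrinks all the gaps at once.

---
**Algorithm 3** Shrink$(\eta)$ for OSCAR

1: $\Lambda\leftarrow\Lambda+\eta\lambda_2$ and $u_q\leftarrow u_q-\eta(\lambda_1+\lambda_2(n_q-1)/2)$. Leave the deadlines unchanged.
2: While some $D_g\le\Lambda$, merge groups $g$ and $g+1$ at their size-weighted mean.
3: While $q>1$ and $u_{q-1}\le0$, merge the last two groups in the same way.
4: Replace the value of the last group by $\max\{u_q,0\}$.
{After each change in lines 2–4, recompute the adjacent deadlines.}

---

*Theorem 3:* For OSCAR, any $T$ iterating operations starting from $\boldsymbol\beta=\mathbf 0$ can be performed exactly in $O(d+T\log d)$ time and $O(d)$ space. For $\lambda_2>0$, any algorithm that handles its inputs through arithmetic and comparisons needs $\Omega(d\log d)$ time on some sequence of $2d+1$ operations.

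Combining these theorems with Section II-B gives the following.

*Corollary 1:* After preprocessing, an iteration on a sample with $s\ge1$ nonzeros takes:

1) $O(s\log d)$ amortized time for proximal stochastic gradient descent with OSCAR;
2) $s\cdot2^{O(\sqrt{\log d})}$ time for dual averaging with OSCAR;
3) $O(s\log^2d)$ time for dual coordinate ascent with OSCAR, and $s\cdot2^{O(\sqrt{\log d})}$ time with any convex or concave weights.

The iterates are identical to those of the usual implementations.

## V. Lower Bounds

We give reductions from two problems.

The $(\min,+)$-convolution of two integer sequences $\mathbf x,\mathbf y$ of length $N$ has entries $\min_{i+j=k}(x_i+y_j)$. The *MinConv hypothesis* [23] states that it cannot be computed in $\tilde O(N^{2-\epsilon})$ time for any $\epsilon>0$.

In online matrix-vector multiplication, an $N\times N$ Boolean matrix is given, followed by $N$ vectors. Each Boolean product must be returned before the next vector arrives. The *OMv conjecture* [24] states that total time $O(N^{3-\epsilon})$ is impossible for any $\epsilon>0$.

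In this section, inputs are integers, and we ignore factors polylogarithmic in their number and magnitude. A structure has *cost* $f$ if preprocessing and $T$ operations take $d^{O(1)}+\tilde O(Tf)$ time.

*Theorem 4:* Fix $0<\gamma\le1$ and $\alpha\ge0$, and let $p=\lceil d^\gamma\rceil$. Suppose that tracking can be solved at cost $p^\alpha$ for all weights with at most $p$ pieces.

1) If $\alpha<1$, then $(\min,+)$-convolution can be computed in $\tilde O(N^{2-\epsilon})$ time for some $\epsilon>0$. If also $\gamma=1$ and the $d^{O(1)}$ term is $\tilde O(d^{1+\alpha})$, it can be computed in $\tilde O(N^{1+\alpha})$ time.
2) If $\alpha<1/2$, then the OMv conjecture is false.

Thus a polynomial dependence on $p$ in Theorem 1 is necessary under OMv, and its exponent is optimal under MinConv. The next result shows that convexity, which suffices for tracking, does not suffice for iterating.

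*Theorem 5:* If iterating can be solved at cost $d^\alpha$ for all convex weights, with $0\le\alpha<1/2$, then the OMv conjecture is false.

*Remark 1:* These bounds concern exact computation with worst-case weights. For any $\mathbf w\ne\mathbf 0$, we may set the weights below $\epsilon w_1/d$ to zero and round the others down to powers of $1+\epsilon$. This changes the norm by a factor $1+O(\epsilon)$ and leaves $O(\epsilon^{-1}\log(d/\epsilon))$ pieces, to which Theorem 1 applies.

## VI. Conclusion

We have shown that the proximal step behind automatic feature grouping can be updated without merging the groups again. For convex or concave weights, one witness per block serves all shifts of rank, and this yields subpolynomial updates. For OSCAR, the rate at which adjacent groups approach each other depends only on their sizes, and this yields logarithmic lazy updates.

The results are theoretical, and we report no experiments. Theorems 2(1) and 3 use only augmented balanced trees, whereas the overheads in Theorems 1 and 2(2) are large. It remains open whether those two bounds can be made polylogarithmic.

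## Appendix

### A. Proof of Proposition 1

All peaks at $z$ lie in $c$ exactly when $H_c(z)>H_{c'}(z)$ for every other child $c'$. For $c'$ on the right, this means $z>\sigma(c,c')$. For $c'$ on the left, it means $z<\sigma(c',c)$. ∎

### B. Proof of Proposition 2

Let $k$ and $k'$ be peaks at $z$ and $z'$. Adding their two optimality inequalities gives $(z-z')(k'-k)\ge0$, so
$$z>z'\ \Longrightarrow\ k\le k'. \tag{5}$$
Different children cannot have the same witness slope. Hence, by (5), the witness slopes strictly decrease.

For small $\epsilon>0$, the first peak at $z$ is the only peak at $z+\epsilon$, and the last peak at $z$ is the only peak at $z-\epsilon$. Both therefore lie in visible children.

If $c$ has witness slope at least $z$, then no peak at $z$ lies to the left of $c$. This follows from (5) when the inequality is strict, and from Definition 4 otherwise. If $c'$ has witness slope below $z$, then by (5) no peak at $z$ lies to the right of $c'$. Only the stated visible children remain. ∎

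### C. Proof of Proposition 3

Put $g_l=w_{o+l}-w_{o'+l}$ for $l=1,\dots,m$. Under either hypothesis,
$$g_{l+1}-g_l=(w_{o+l+1}-w_{o+l})-(w_{o'+l+1}-w_{o'+l})\le0.$$
The function $G=F_{v,o'}-F_{v,o}$ has increments $G(l)-G(l-1)=g_l$. Hence $G(l)-g_kl$ is maximized at $l=k$. Now
$$F_{v,o'}(l)-(z+g_k)l=[F_{v,o}(l)-zl]+[G(l)-g_kl].$$
Position $k$ maximizes both brackets, and so maximizes their sum. Any other maximizer of the sum must also maximize the first bracket, and therefore lies in $c$. ∎

### D. Proof of Theorem 1

*Lemma 1:* If the records in the subtree of $v$ are correct, Algorithm 1 takes $O(2^L\log^2d)$ time and returns a list containing the first and last peaks. It accesses $z$ only through $O(2^L\log d)$ comparisons with witness slopes.

*Proof:* The first peak of $v$ is the first peak of the child containing it, and likewise for the last. Correctness follows by induction from Propositions 2 and 3.

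With each record, keep a binary tree over the children that stores the smallest and largest threshold in each range. It finds the first visible child at or after a given index in $O(\log d)$ time. The witness slopes are sorted, so line 2 is a binary search with $O(\log d)$ comparisons and $O(\log^2d)$ time. The recursion visits $O(2^L)$ nodes. ∎

*Lemma 2:* If the records in the subtrees of two children $c,c'$ are correct, then $\sigma(c,c')$ can be computed at any admissible offset in $O(4^L\log^3d)$ time. If all records are correct, the same bound holds for computing $z_i$.

*Proof:* Call the required slope $z^*$. By Lemma 1, we can compare any given $z$ with $z^*$ in $O(2^L\log^2d)$ time. For a bridge, we evaluate the sign of $H_c(z)-H_{c'}(z)$. For $z_i$, we compare $i$ with the two counts in (1).

Now run Algorithm 1 at the unknown slope $z^*$, on $c$ and $c'$ in the first case and on the top node in the second. Resolve each comparison by the test above. This takes $O(4^L\log^3d)$ time.

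For a bridge, the candidates include a peak of $c$ and a peak of $c'$ at $z^*$. The line through these two points has slope $z^*$, and no point of either child lies above it. Thus $z^*$ is the slope of the candidates' upper hull over the gap between $c$ and $c'$.

For $z_i$, (1) shows that the candidates include a peak of rank at most $i-1$ and a peak of rank at least $i$. Thus $z^*$ is the slope of their upper hull over $[i-1,i]$. In both cases, the hull of the $O(2^L)$ ordered candidates takes linear time to compute. ∎

The bound for Get follows from Lemma 2 and Fact 1. We now turn to Set.

*Tree nodes.* Consider a node of degree $q\le2B$ whose descendants have correct records. Whenever the node fits in its piece, so do its children. Hence test (2) can be performed at any admissible offset, using $q-1$ bridge slopes. By Proposition 3, $O(\log d)$ tests find the threshold of one child. At the threshold, choose $z$ satisfying (2), and find a peak in that child by Algorithm 1. The whole record takes $O(q^24^L\log^4d)$ time.

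*Top node.* Push the children onto a stack from left to right. Before pushing $c$, pop the top element $c'$ as long as it has a predecessor $c''$ with $\sigma(c',c)\ge\sigma(c'',c')$. Such a child satisfies $H_{c'}\le\max\{H_{c''},H_c\}$ everywhere. It is therefore invisible, and its removal leaves the pointwise maximum unchanged.

At the end, the bridge slopes of consecutive survivors strictly decrease. Each survivor is thus strictly above all other survivors on the open interval between its two bridge slopes. For the first and last survivors, this interval is a half-line. A popped child cannot tie with it there, since it would exceed the maximum on one side of the tie. Hence any slope in the interval gives a witness. The pass uses $O(p)$ bridge slopes.

*Total.* Moving one entry in the sorted list causes at most one deletion and one insertion in each piece. Each of these changes $O(L)$ nodes, namely those on one path and the siblings involved in rebalancing. All other tree records remain correct, because they do not depend on offsets. Since $B^2=O(d^{2/L})$, the bound for Set follows.

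The degrees of all nodes sum to $O(d)$. This gives the space bound. It also gives $\sum q^2=O(Bd)$ over the tree nodes, and hence the preprocessing bound. ∎

### E. Proof of Theorem 2

*Part 1.* We follow [17], [18]. Store the whole list at the leaves of an AVL tree, with subtree sizes and sums. Each internal node stores its first and last peaks at the bridge slope of its two children, as local positions with their partial sums. Call the segment joining these points its *chord*. A change of offset adds an affine function to the profile. The stored data therefore remain valid, and give the chord at any offset in $O(1)$ time.

To find $z_i$, descend from the root. If the current chord covers $[i-1,i]$, return its slope. Otherwise, move to the child on the side of the chord that contains this interval. On that side, the hulls of the node and the child coincide. This takes $O(\log d)$ time.

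A Set changes $O(\log d)$ nodes. It remains to compute the chord of a node with children $c,c'$ in $O(\log d)$ time. Let $z^*=\sigma(c,c')$. We maintain descendants $e$ of $c$ and $e'$ of $c'$, each containing a peak at $z^*$. Choose a position $x$ strictly between the children, and put
$$h(z)=H_e(z)+xz,\qquad h'(z)=H_{e'}(z)+xz.$$
Then $h$ is strictly increasing, $h'$ is strictly decreasing, and they meet at $z^*$.

Let $\sigma,\sigma'$ be the chord slopes of $e,e'$. The chords give $y=h(\sigma)$ and $y'=h'(\sigma')$. There are four cases.

1) If $\sigma\ge\sigma'$ and $y\ge y'$, then $h(\sigma)\ge h'(\sigma)$, so $z^*\le\sigma$.
2) If $\sigma\ge\sigma'$ and $y<y'$, then $h(\sigma')\le h'(\sigma')$, so $z^*\ge\sigma'$.
3) If $\sigma<\sigma'$ and $y\le y'$, then $h(\sigma)\le h'(\sigma)$, so $z^*\ge\sigma$.
4) If $\sigma<\sigma'$ and $y>y'$, then $h(\sigma')\ge h'(\sigma')$, so $z^*\le\sigma'$.

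If $z^*$ is at least the chord slope of a node, its left child contains one of its peaks. If $z^*$ is at most that slope, its right child does. Each case therefore lets $e$ or $e'$ descend one level. When one of them is a leaf, its function is explicit, and we compare $h$ with $h'$ at the other's chord slope. After $O(\log d)$ steps, two leaves determine $z^*$. Two more descents find the first peak of $c$ and the last peak of $c'$.

*Part 2.* The parameter $\lambda_1$ only subtracts a constant from every $z_i$. Write $\lambda=\lambda_2$, and allow it to be any real number. Up to a known affine function of $k$, the profile of a block at any offset is
$$S_v(k)+\lambda k^2/2.$$
We use this as the profile. Passing to a child with $m'$ entries before it changes the slope $z$ to $z-\lambda m'$. Store the whole list in a single $(B,2B)$-tree.

The following replaces Proposition 3. If $k$ is a peak at parameter $\tau$ and slope $z$, then for every $\lambda<\tau$ it is the only peak at slope
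$$z+(\lambda-\tau)k. \tag{6}$$
Indeed, the objective at position $l$ changes by $(\lambda-\tau)(l-k)^2/2$ plus a constant.

The first and last children are always visible. We give them the formal witness slopes $+\infty$ and $-\infty$, for which Proposition 2 still holds.

For any other child $c$, the set of $\lambda$ at which it is visible is open by continuity, and closed downward by (6). It is nonempty, since the profile is strictly concave for very negative $\lambda$. It is bounded above, since the profile is strictly convex for large $\lambda$. It thus equals $(-\infty,\tau_c)$ for a finite $\tau_c$. We store $\tau_c$ and a pair $(k,z)$ such that $k\in c$ is a peak at parameter $\tau_c$ and slope $z$. With (6) in place of (3), Lemmas 1 and 2 hold for every $\lambda$.

To compute the record, consider the procedure that tests (2) at a given $\lambda$ and, on success, returns a witness at the midpoint of that interval. It takes $K=O(B4^L\log^3d)$ time. Quantities depending on $\lambda$ are only added, or multiplied or divided by integers. Hence every comparison tests the sign of an affine function of $\lambda$.

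Simulate this procedure for $\lambda$ just below $\tau_c$. When a nonconstant comparison has root $\theta$, run the procedure at $\theta$ to learn whether $\theta<\tau_c$. This determines the outcome. Let $\theta^-$ be the largest root found below $\tau_c$, and $\theta^+$ the smallest of the other roots, with infinite values if there are none.

The execution is the same throughout $(\theta^-,\theta^+)$, so $c$ is visible on this entire interval. Therefore $\theta^+=\tau_c$. The simulation returns a position $k$ and an affine function $z(\lambda)$. By continuity, $k$ is a peak at parameter $\tau_c$ and slope $z(\tau_c)$.

A record thus takes $O(BK^2)$ time, a Set takes $O(LBK^2)$, and preprocessing takes $O(dK^2)$. Taking $L=\lceil\sqrt{\log_2d}\,\rceil$ completes the proof. ∎

### F. Proof of Theorem 3

Keep the groups in a balanced tree. Each subtree stores the sums of $n_g$, $\rho_g$ and $\rho_gD_g$, and the minimum of $D_g$. A second balanced tree lists the coordinates by rank, with their signs. By (4),
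$$u_g=u_q+\sum_{h=g}^{q-1}\rho_hD_h-\Lambda\sum_{h=g}^{q-1}\rho_h.$$
In $O(\log d)$ time, we can therefore evaluate a group, find a group by rank or by value, or find the earliest deadline.

A *local change* inserts, removes or alters $O(1)$ groups while preserving all other values. To perform it, first evaluate these groups and their neighbors. Then rewrite the $O(1)$ adjacent rates and deadlines, and $u_q$ if necessary. This takes $O(\log d)$ time.

Read is a lookup by rank. Set removes a coordinate from its group, and inserts it into an existing or new group of the required value. This takes two local changes and one move in the second tree.

Now consider Shrink. The mean weight of the last group is $\lambda_1+\lambda_2(n_q-1)/2$, and consecutive mean weights differ by $\lambda_2\rho_g$. After line 1, each represented value is therefore the mean of $b_i-\eta w_i$ over its group, where the $b_i$ are the old magnitudes. Within a group, $b_i-\eta w_i$ is nondecreasing. Hence the current groups can be reached from singletons by the merges of Fact 1.

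By (4), $D_g\le\Lambda$ is equivalent to $u_g\le u_{g+1}$. Line 2 thus completes the merging in Fact 1, and lines 3 and 4 take positive parts. So Shrink is exact.

There is initially one group. Each Set adds at most one, and each merge removes one. There are thus at most $T$ merges in total, which proves the upper bound.

For the lower bound, set the coordinates to values larger than $w_1$ and more than $\lambda_2$ apart. Call Shrink$(1)$, and read all coordinates. No merging occurs, so each coordinate loses exactly the weight of its rank. The $d!$ orderings give $d!$ different affine maps, each on an open set of inputs. A single path of the computation evaluates one rational map, which can agree with at most one of them on a set of positive measure. Hence there are at least $d!$ paths, and one of them has length $\Omega(d\log d)$. ∎

### G. Proof of Theorem 4

The following lemma uses the standard device of making a sequence concave by adding a large concave quadratic.

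*Lemma 3:* Let $m\ge2$ and $d\ge3m$. Let $A_0,\dots,A_m$ and $C_0,\dots,C_d$ be integers in $[0,V]$, where $V\ge1$ and $C_i=0$ for $i>2m$. Put $M=2V$ and
$$w_i=M(d-i+1)-(C_i-C_{i-1}),\qquad a_j=M(d-j+2)+(A_j-A_{j-1})$$
for $1\le i\le d$ and $1\le j\le m$. Let $o\le2m$ of the remaining coordinates of $\mathbf a$ equal $M(2d+1)$, and let the others be zero. Then $\mathbf w$ is a valid weight sequence with at most $m+2$ pieces, and $O(\log m)$ calls to Get determine $\max_{0\le j\le m}(A_j+C_{o+j})$.

*Proof:* Second differences of $A$ and $C$ are at most $M$ in absolute value. Hence $(w_i)$ and $(a_j)_{j\le m}$ are nonincreasing, and both are positive. The weights are affine from rank $2m+2$ on. Splitting the earlier ranks into $m$ pairs and a singleton gives the bound on pieces.

The $o$ large coordinates come first, so $a_j$ has rank $o+j$. Take $z=M(o+1)$. The increments of $F(k)-zk$ are positive for $k\le o$, and negative for $k>o+m$. At $k=o+j$ with $1\le j\le m$, the increment is
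$$a_j-w_{o+j}-z=(A_j+C_{o+j})-(A_{j-1}+C_{o+j-1}).$$
The first peak therefore has rank $o+j^*$, where $j^*$ maximizes $A_j+C_{o+j}$. Since $z>0$, Fact 1 and (1) show that for $1\le j\le m$, Get$(j)$ exceeds $z$ exactly when $j\le j^*$. Binary search finds $j^*$. ∎

Changing $o$ by one takes one Set, and changing one $A_j$ takes at most two.

Let the polynomial term in the running time be $O(d^\kappa)$, with $\kappa\ge1$. For a large instance of size $N$, choose $d=\lceil N^{1/(2\kappa)}\rceil$ and $m=\lfloor p/3\rfloor$. Then $3m\le d$, $m+2\le p$ and $m=N^{\Omega(1)}$.

*Part 1.* After negating and translating, it suffices to compute the $(\max,+)$-convolution of two sequences with entries in $[0,U]$. Cover each by $O(N/m)$ intervals of length $m+1$. Overlaps are harmless. For a pair of intervals $\mathbf x,\mathbf y$, each indexed from $0$, put
$$A_j=x_{m-j},\qquad C_{m+l}=y_l+U+1\qquad(0\le j,l\le m),$$
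with all other $C_i=0$ and $V=2U+1$. For $0\le o\le2m$,
$$\max_j(A_j+C_{o+j})=U+1+\max_{i+l=o}(x_i+y_l).$$

Build one structure for each $\mathbf y$. For each $\mathbf x$, load $A$ and sweep over $o$, using $O(m\log m)$ operations. Taking maxima over the pairs gives the full convolution, in total time
$$\tilde O\big((N/m)d^\kappa+(N/m)^2m^{1+\alpha}\big)=\tilde O\big(N^{3/2}+N^2m^{\alpha-1}\big).$$
This is truly subquadratic for $\alpha<1$. For the second assertion, use a single pair of intervals, with $m=N-1$ and $d=3m$.

*Part 2.* Let $t=\lfloor\sqrt m\rfloor$. Pad the matrix with zeros, and cut it into $t\times t$ submatrices. For each submatrix $Q$, build a structure with $C_{lt+o}=Q_{o,l}$ for $0\le l,o<t$. Encode the corresponding part $\mathbf x$ of the vector by $A_{lt}=x_l$. All other entries are zero, and $V=1$.

The $o$th entry of the Boolean product $Q\mathbf x$ is $1$ exactly when $\max_j(A_j+C_{o+j})=2$. Loading $\mathbf x$ and sweeping over $o<t$ take $\tilde O(t)$ operations. The total time for $N$ vectors is
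$$\tilde O\big((N/t)^2(d^\kappa+Nt^{1+2\alpha})\big)=\tilde O\big(N^{5/2}+N^3t^{2\alpha-1}\big). \tag{7}$$
This is truly subcubic for $\alpha<1/2$. ∎

### H. Proof of Theorem 5

With $\kappa$ as above, take $t=\lceil N^{1/(4\kappa)}\rceil$ and $d=t^2+t$. For a $t\times t$ submatrix $Q$, put
$$w_i=(d-i+1)^2+C_i,\qquad C_{lt+o+1}=Q_{l,o}\quad(0\le l,o<t),$$
with all other $C_i=0$. These weights are positive and decreasing. They are convex, since the quadratic has second difference $2$ and $C$ has second differences at least $-2$.

Let $R=Ntw_1+1$. Initialize $\beta_j=(t^2-j+1)R$ for $j\le t^2$, and set the $t$ spare coordinates to zero. Given a vector $\mathbf x$, do the following for $o=0,\dots,t-1$. Call Shrink$(1)$ if $x_o=1$, and then set one more spare coordinate to $(t^2+1)R$. Afterward, reset all spare coordinates to zero.

Over all $N$ vectors, there are at most $Nt$ calls to Shrink, and each subtracts weights of at most $w_1$. The total subtracted is thus less than $R$. By induction and Fact 1, the first $t^2$ coordinates stay positive, keep their order, stay below the raised spare coordinates, and are never merged.

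At stage $o$, coordinate $lt+1$ therefore has rank $lt+o+1$. While $\mathbf x$ is processed, it decreases by
$$\sum_ox_ow_{lt+o+1}=\sum_oQ_{l,o}x_o+\sum_ox_o(d-lt-o)^2.$$
The last sum is obtained in $O(1)$ time from $\sum_ox_o$, $\sum_oox_o$ and $\sum_oo^2x_o$. Reading these $t$ coordinates before and after thus gives $Q\mathbf x$, using $O(t)$ operations in all. The total time is again bounded by (7). ∎
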